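\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}[lemma]{Observation}

\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\bias}{bias}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\textnormal{\textsf{Gap}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{Polylogarithmic Lower Bounds for Approximate Load Balancing:\\
Client-Blackboard Rounds and Deterministic Streaming Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load balancing asks for an assignment of each client of an $n$-vertex bipartite graph to an adjacent server so that no server receives many clients. Assadi, Bernstein, and Langley [DISC 2020] showed that a network can find an $O(1)$-approximation in $\polylog(n)$ rounds. We ask how much interaction the problem needs when information does not have to travel through a network. We prove in two such models that $(\log n)^{\Omega(1)}$ rounds or passes are necessary, even to estimate the optimal load within a $\polylog(n)$ factor.
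\begin{itemize}
\item Suppose that only the clients know their edges, and that in each round every client writes $\polylog(n)$ bits on a shared blackboard. Then every randomized protocol needs $(\log n)^{1/3-o(1)}$ rounds.
\item Every deterministic semi-streaming algorithm needs $(\log n)^{1/2-o(1)}$ passes when edges arrive in adversarial order.
\end{itemize}
For every fixed $\delta\in(0,1)$, a bound of $(\log n)^{\delta/20}$ continues to hold with messages of $n^{1-\delta}$ bits in the first model and with $n^{2-\delta}$ bits of memory in the second. Both results come from one construction, a matching contractor that can be nested $(\log n)^{\Omega(1)}$ times on $n$ vertices.
\end{abstract}

\section{Introduction}

An instance of \emph{load balancing} is a bipartite graph $G=(C\cup S,E)$ of \emph{clients} and \emph{servers}. Each client has to choose one adjacent server, and the aim is to minimize the largest number of clients that choose the same server. We write $\OPT(G)$ for this minimum. The problem also goes by the names semi-matching~\cite{KR16} and backup placement~\cite{HKPR18}.

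Assadi, Bernstein, and Langley~\cite{ABL20} proved that doubling the server capacities of a feasible instance gives every unassigned client an augmenting path of length $O(\log n)$. From this they derived an $O(1)$-approximation in $\polylog(n)$ rounds of the \textsf{CONGEST} model, improving on Halld\'orsson et al.~\cite{HKPR18}. Later work reached the ratio $2+\varepsilon$, even for unrelated machines~\cite{ALPZ21,BGW26}. In graph streams with $n\polylog(n)$ bits of memory (the \emph{semi-streaming} model), a deterministic $O(1)$-approximation takes $O(\log n)$ passes~\cite{ABL23}.

All of these algorithms go through at least logarithmically many adaptive steps. In a network one can blame distance, since an augmenting path of length $\log n$ takes that many rounds to traverse. Distance is no obstacle for a streaming algorithm, or for clients that report to a central scheduler. The published lower bounds in these settings are far smaller.
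\begin{itemize}
\item In streams, Assadi, Bernstein, Langley, Lau, and Wang~\cite{ABLLW25} ruled out an $n^{1/4-o(1)}$-approximation in \emph{one} semi-streaming pass, and asked for multi-pass bounds. One pass achieves the ratio $n^{1/3}\polylog(n)$~\cite{HMT26}. Multi-pass bounds for perfect matching~\cite{GO13} apply only to ratios below~$2$.
\item In the blackboard model of Dobzinski, Nisan, and Oren~\cite{DNO14}, each client knows its own edges and writes one short message per round. Here the published randomized bound for the related problem of approximate matching is $\Omega(\log\log n)$ rounds~\cite{ANRW15,BO17}.
\end{itemize}
This leads to our question: \emph{Does approximate load balancing need polylogarithmically many rounds of interaction even when distance plays no role?}

\subparagraph{Our first contribution.} The answer is yes for randomized protocols in the blackboard model.

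\begin{result}[Formalized in Theorem~\ref{thm:board}]\label{res:board}
Suppose that only the clients know their edges, and that each of them writes $\polylog(n)$ bits per round on a shared blackboard. Every randomized protocol for $\polylog(n)$-approximate load balancing needs $\Omega\big((\log n)^{1/3}/(\log\log n)^{4/3}\big)$ rounds.
\end{result}

The bound allows the servers to pool everything they hear and to send arbitrarily long replies, because such replies can be computed from the board. For comparison, $O(\log n)$ rounds find a constant-factor approximate matching in expectation~\cite{DNO14}. Repeating this $O(\log n)$ times on the unassigned clients distinguishes $\OPT=1$ from $\OPT\ge\log^2 n$. The round complexity of that task is therefore $(\log n)^{\Theta(1)}$.

\subparagraph{Our second contribution.} The answer is also yes for deterministic streaming algorithms, a class that includes the $O(\log n)$-pass algorithm of~\cite{ABL23}.

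\begin{result}[Formalized in Theorem~\ref{thm:stream}]\label{res:stream}
Every deterministic semi-streaming algorithm for $\polylog(n)$-approximate load balancing on adversarially ordered edge streams needs $\Omega\big(\sqrt{\log n}/\log\log n\big)$ passes.
\end{result}

So the deterministic pass complexity of $O(1)$-approximate load balancing is now known up to a roughly quadratic gap. By contrast, one greedy pass gives a $2$-approximate matching.

\subparagraph{Estimation, long messages, and large memory.} Both results hold for the task of telling graphs with $\OPT=1$ from graphs with large $\OPT$. Our instances are unweighted, so the bounds carry over to the weighted and all-norm problems of~\cite{ABL20}. Messages of $n$ bits, or $n^2$ bits of memory, make the problem trivial in one round or pass. We show that for every fixed $\delta\in(0,1)$, messages of $n^{1-\delta}$ bits still require more than $(\log n)^{\delta/20}$ rounds. Deterministic algorithms with $n^{2-\delta}$ bits of memory require that many passes.

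\subparagraph{Our approach.} A \emph{matching contractor}~\cite{ABLLW25} is a union of many matchings such that the clients of any one matching have few neighbors along all the other matchings together. If these clients are the ones left to assign, their own matching is essential. An algorithm that does not yet know which matching this is learns little about it.

We chain contractors in the manner of pointer chasing. Each level absorbs most of the remaining clients, and those left over single out a matching of the next level. The difficulty is the size of the chain. The recursive constructions of~\cite{ANRW15,AKNS24,LNNS26} grow at least polynomially with each round, so they cannot go past $O(\log\log n)$ rounds.

Our main idea is a contractor in which a client is a pair, consisting of a short \emph{label} and a long \emph{position}. The label alone decides which matchings cover the client. The number of matchings is nevertheless vastly larger than the number of labels. All levels can therefore share one position, and a new level only adds labels.

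The other ingredients are borrowed. Translating a box by lattice points on a sphere goes back to Behrend and to Ruzsa and Szemer\'edi~\cite{B46,RS78}. Separating matchings by a linear functional follows Fischer et al.~\cite{FLN02}. On the blackboard we hide each pointer in parities, in the spirit of Chen and Grossman~\cite{CG19} and of lower bounds for learning sparse parities~\cite{KRT17}. In streams we use the inability of deterministic players to tell equal inputs from unrelated ones, as did Chakrabarti and Kale~\cite{CK16}.

\subparagraph{What we do not prove.} Result~\ref{res:board} does not cover the broadcast congested clique in which servers also know their edges. Result~\ref{res:stream} does not cover randomized algorithms. Both arguments break down if an algorithm can inspect the entire neighborhoods of random clients. Our exponents $1/3$ and $1/2$ also do not match the upper bounds above.

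\section{Preliminaries}

\subparagraph{Notation.} We write $[k]=\{1,\dots,k\}$, and $\log$ has base $2$. The set of servers adjacent to some client of $X\subseteq C$ is $N(X)$. The graph has $n$ vertices, of which $n_C$ are clients.

\subparagraph{Load balancing.} Every client in our graphs has a neighbor. Clearly $\OPT(G)\ge |X|/|N(X)|$ for every nonempty $X\subseteq C$. For $\alpha>1$, the problem $\Gap_\alpha$ is to decide whether $\OPT(G)=1$ or $\OPT(G)\ge\alpha$, given that one of the two holds.

\subparagraph{The blackboard and streaming models.} In both models, the sets $C$ and $S$ are known in advance and computation is free.

In the \emph{blackboard model}, client $c$ receives $N(\{c\})$. In each round all clients simultaneously write $B$ bits each on a public board. A message may depend on the writer's input, the earlier rounds, and shared random bits. The answer is a function of the final board and the random bits, and must be correct with probability at least $2/3$.

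A \emph{deterministic streaming algorithm} has a state of $s$ bits, which includes any counters. It reads the edges $p$ times in the same adversarial order. Each new state is a function of the old state and the next edge or end-of-pass marker. The answer is a function of the final state.

An algorithm that outputs an assignment with ratio less than $\alpha$ also solves $\Gap_\alpha$. On the blackboard, the clients announce their servers in one more round of $\lceil\log n\rceil$ bits. In a stream, $O(n\log n)$ more bits suffice to record the loads. It is thus enough to prove lower bounds for $\Gap_\alpha$.

\subparagraph{Two inequalities.} The first is the bounded differences inequality.

\begin{lemma}[\cite{M89}]\label{lem:mcd}
Let $f$ be a function of $k$ independent random variables that changes by at most $u$ when one variable changes. For $z\ge0$, each of $\Pr[f\ge\E f+z]$ and $\Pr[f\le \E f-z]$ is at most $\exp(-2z^2/(ku^2))$.
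\end{lemma}

The second is a form of hypercontractivity. For nonempty $F\subseteq\{0,1\}^k$ and $K\subseteq[k]$, let $\bias(F,K)=\big|\E_{x\in F}(-1)^{\sum_{j\in K}x_j}\big|$, where $x$ is uniform in $F$.

\begin{lemma}[\cite{KKL88}]\label{lem:kkl}
If $F$ has density $\mu=|F|/2^k>0$ and $0<\rho\le1$, then
$\sum_{K}\rho^{|K|}\mu^2\bias(F,K)^2\le\mu^{2/(1+\rho)}$.
\end{lemma}

If $\mu\ge2^{-\Delta}$ with $\Delta\ge1$, then the choice $\rho=1/\Delta$ gives, for every $q$,
\begin{equation}\label{eq:level}
\sum_{|K|=q}\bias(F,K)^2\le \Delta^q\mu^{-2/\Delta}\le4\Delta^q .
\end{equation}

\section{A Structural Lemma}

This section builds the graphs used in both lower bounds. We fix the parameters, construct one contractor, and then nest copies of it.

\begin{definition}
Let $n\ge4$, $H=2^h\ge16$, and $L\ge4$, where $n,h,L$ are integers, and put $\Lambda=\log(4L^2H)$. The triple $(n,H,L)$ is \emph{admissible} if
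$\log n\ge2^{13}\Lambda L^2H^4\log\log n$. In that case we set
\[
R=\Big\lfloor\frac{\log n}{L\Lambda}\Big\rfloor,\qquad D=LR,\qquad \gamma=\frac{D}{128L^2H^4}.
\]
\end{definition}

Here $D$ is a dimension, and $L$ will be somewhat larger than the number of levels. For Results~\ref{res:board} and~\ref{res:stream} one may take $H=16$ throughout. Admissibility gives
\begin{equation}\label{eq:D}
\max\Big\{\frac{\log n}{2\Lambda},\ \frac{\log n}{\Lambda}-L\Big\}\le D\le\frac{\log n}{\Lambda},
\qquad
\gamma\ge\frac{\log n}{256\Lambda L^2H^4}\ge32\log D .
\end{equation}
It also gives $D\ge2^{12}L^2H^4$. Hence $D\ge100L\Lambda$ and $D^6\le2^{D/8}$, and we use these two facts without further comment. The next observation supplies the parameters for long messages and large memory.

\begin{observation}\label{obs:dense}
Fix $\delta\in(0,1)$. Let $H$ be the largest power of two that is at most $(\log n)^{1/8}$, and let $4\le L\le(\log n)^{\delta/20}(\log\log n)^3$. For all large $n$, the triple $(n,H,L)$ is admissible, $\gamma\ge\max\{L,\,2(\log n)^{1/3}\}$, and $(H/8)^D\ge n^{1-\delta}$.
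\end{observation}

\begin{proof}
We have $\Lambda L^2H^4\le(\log n)^{3/5+o(1)}$. This gives admissibility and $\gamma\ge(\log n)^{2/5-o(1)}$. Next, $h=(1/8-o(1))\log\log n$, so $\Lambda=h+2+2\log L\le(1+4\delta/5+o(1))h$. By~\eqref{eq:D}, $D\ge(1-o(1))(\log n)/\Lambda$. Therefore $(h-3)D\ge(1-4\delta/5-o(1))\log n$.
\end{proof}

\subsection{A contractor with short labels}

Fix an admissible triple. Define a box $Y$, a set $I$ of interior values, and a set $J$ of boundary values:
\begin{gather*}
Y=\{0,\dots,LH-1\}^D,\qquad I=\{0,\dots,LH-H-1\},\\
J=\{-H,\dots,-1\}\cup\{LH-H,\dots,LH-1\}.
\end{gather*}
Adding a fixed integer from $\{0,\dots,H\}$ sends every element of $I$ into $\{0,\dots,LH-1\}$. It sends exactly $H$ of the $2H$ elements of $J$ into this range.

A \emph{label} is a vector $v\in(J\cup\{*\})^D$ with exactly $R$ entries different from $*$. Let $V$ be the set of labels. A \emph{position} is an element $w$ of $W=I^D\times[t]$. The factor $[t]$ only serves to adjust the number of vertices later. A label and a position define a point $z(v,w)\in\mathbb Z^D$, whose $e$-th coordinate is $v_e$ if $v_e\ne*$ and $w_e$ otherwise.

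A label $v$ \emph{agrees} with $a\in\{0,\dots,H\}^D$ if $0\le v_e+a_e<LH$ whenever $v_e\neq*$. Let $V_a$ be the set of such labels. We put
\[
\nu=|V_a|=\binom DRH^R=2^{-R}|V|,\qquad \kappa=t\,|I|^R,\qquad \eta=(D+1)e^{-\gamma}.
\]
The lemma says that translation by $a$ spreads the points of $V_a\times W$ thinly over the box. For almost all of these points, the other translations reach only a tiny part of the box.

\begin{lemma}\label{lem:box}
There is a set $\cA\subseteq\{0,\dots,H\}^D$ of size $d\ge(H/2)^D$ such that every $a\in\cA$ has the following properties.
\begin{enumerate}
\item The map $(v,w)\mapsto z(v,w)+a$ sends $V_a\times W$ into $Y$, and each point has at most $\kappa$ preimages. Moreover, $\kappa|Y|\le(D+1)\nu|W|$.
\item There is a set $T_a\subseteq Y$ with $\kappa|T_a|\le\eta\nu|W|$ for which the following holds. Call $(v,w)\in V_a\times W$ \emph{exceptional for $a$} if $z(v,w)+b\in Y\setminus T_a$ for some $b\in\cA\setminus\{a\}$. Then at most $\eta\nu|W|$ pairs are exceptional for $a$.
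\end{enumerate}
\end{lemma}

\begin{proof}
We first choose $\cA$. Let $o=(H/2,\dots,H/2)$. For $a\in\{0,\dots,H\}^D$, the integer $4\|a-o\|_2^2$ takes at most $H^2D+1\le(6/5)^D$ values. So some sphere around $o$ contains at least $(5H/6)^D$ of these vectors. The number of integer vectors $x$ with $\|x\|_2^2<D/8$ is at most
\[
\sum_{x\in\mathbb Z^D}e^{D/4-2\|x\|_2^2}=\Big(e^{1/4}\sum_{k\in\mathbb Z}e^{-2k^2}\Big)^D\le(5/3)^D .
\]
A greedy choice on the sphere thus yields a set $\cA$ of at least $(H/2)^D$ vectors with pairwise squared distances at least $D/8$.

Consider the first property. The image lies in $Y$ by the definition of agreement. Since $I\cap J=\emptyset$, the point $z(v,w)$ determines $v$, and it determines $w_e$ wherever $v_e=*$. This leaves at most $\kappa$ preimages. Also,
\[
\frac{\nu|W|}{\kappa|Y|}=\binom DR\Big(\frac1L\Big)^R\Big(1-\frac1L\Big)^{D-R}\ge\frac1{D+1},
\]
because $R=D/L$ is a mode of the binomial distribution with parameters $D$ and $1/L$.

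For the second property, let $\phi(y)=\langle a-o,y\rangle$, and let $\bar\phi$ be its average over $Y$. Define
\[
T_a=\{y\in Y:\phi(y)\le\bar\phi-D/32\},\qquad T'_a=\{y\in Y:\phi(y)\ge\bar\phi+D/32\}.
\]
Changing one coordinate of $y\in Y$ changes $\phi$ by at most $LH^2/2$. By Lemma~\ref{lem:mcd}, both sets have size at most $e^{-\gamma}|Y|$. So $\kappa|T_a|$ and $\kappa|T_a'|$ are at most $\eta\nu|W|$.

Let $b\in\cA\setminus\{a\}$. As $a$ and $b$ are equally far from $o$, every $z\in\mathbb Z^D$ satisfies
\[
\phi(z+a)-\phi(z+b)=\langle a-o,a-b\rangle=\tfrac12\|a-b\|_2^2\ge D/16 .
\]
Hence, if $z+a\in Y\setminus T'_a$, then $z+b$ lies in $T_a$ or outside $Y$. Every exceptional pair is therefore mapped into $T'_a$, and there are at most $\kappa|T'_a|$ such pairs.
\end{proof}

\subsection{Nesting the contractors}

Let $\ell,q,m$ be positive integers with
\begin{equation}\label{eq:shape}
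q\ell h\le L\qquad\text{and}\qquad m\le D^2 .
\end{equation}
An \emph{$(\ell,q,m)$-cascade} is a graph with $\ell$ levels, $q$ labels per level, and $m$ copies of the contractor per label. It is defined as follows.

\subparagraph{Clients and keys.} A client consists of a position $w$ and labels $v_{i,j}$ for $i\in[\ell]$ and $j\in[q]$. Every combination occurs once. We write $v_{>i}$ for the client's labels at levels above $i$.

Level $i$ has a \emph{key} $a_i=(a_{i,1},\dots,a_{i,q})\in\cA^q$. A client \emph{fits} $a_i$ if $v_{i,j}$ agrees with $a_{i,j}$ for all $j$. Let $Z_i$ be the set of clients that fit $a_1,\dots,a_i$, and let $Z_{\ell+1}=\emptyset$.

\subparagraph{Servers.} Level $i$ has a \emph{bank} $(i,j,k)$ for each $j\in[q]$ and $k\in[m]$. For every pair $(y,u)\in Y\times V^{q(\ell-i)}$, the bank has a \emph{group} of $\kappa\nu^{qi-1}$ servers of its own. Level $0$ consists of one private server for each client and one common server.

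\subparagraph{Edges.} Every client is adjacent to the common server. A client is adjacent to its private server exactly when it is outside $Z_1$.

In bank $(i,j,k)$, each client has a \emph{door} for every $b\in\cA$, and each door is open or closed. An open door joins the client to all servers of the group
\[
\big(z(v_{i,j},w)+b,\ v_{>i}\big).
\]
If the first component is outside $Y$, the door contributes no edges. The door with $b=a_{i,j}$ is the client's \emph{key door} in this bank. A cascade is thus specified by its keys and its open doors. Its vertex set depends on neither.

\subparagraph{Size.} We have $|V|\le(2eLH)^R$, and~\eqref{eq:shape} gives $Rq\ell\le D/h\le D/4$. So $|V|^{q\ell}\le(2eL)^{D/4}2^D\le(2L)^D$. It follows that $n_C/t\le(2L^2H)^D\le n/2^D$. We take the largest $t$ for which $n_C\le n/D^5$. Then
\begin{equation}\label{eq:size}
n_C\ge\frac n{2D^5},\qquad |Z_\ell|=|W|\nu^{q\ell}\ge2^{-D/4}n_C,\qquad |Z_\ell|\ge(3H)^D\ge\max\{d,16^D\}.
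\end{equation}
There are at most $D^3$ banks. By Lemma~\ref{lem:box}, each has at most $(D+1)n_C$ servers. The cascade therefore has at most $D^5n_C\le n$ vertices, and we add isolated servers to reach exactly $n$.

The next lemma gives two conditions on the key doors that control the optimal load, whatever the other doors are.

\begin{lemma}\label{lem:cascade}
Let $G$ be a cascade.
\begin{enumerate}
\item If, for each $i\in[\ell]$, every client of $Z_i\setminus Z_{i+1}$ has an open key door at level $i$, then $\OPT(G)=1$.
\item If at least $e^{-\gamma/4}|Z_\ell|$ clients of $Z_\ell$ have no open key door at any level, then $\OPT(G)\ge e^{\gamma/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first part, the clients outside $Z_1$ use their private servers. Send each client of $Z_i\setminus Z_{i+1}$ through one open key door at level $i$. By Lemma~\ref{lem:box}, this door leads to a group. Consider the clients sent to the group $(y,u)$ of bank $(i,j,k)$. They all have $v_{>i}=u$. There are at most $\kappa$ choices for their pair $(v_{i,j},w)$, and $\nu$ choices for each of their other $qi-1$ labels. The group therefore has a separate server for each of them.

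For the second part, start with the clients of $Z_\ell$ that have no open key door. Discard those for which some pair $(v_{i,j},w)$ is exceptional for $a_{i,j}$, and call the remaining set $X$. At most $q\ell\eta|Z_\ell|$ clients are discarded.

In bank $(i,j,k)$, the neighbors of $X$ lie in groups $(y,u)$ where $y\in T_{a_{i,j}}$ and $u$ agrees with the keys above level $i$. The number of servers in these groups is
\[
|T_{a_{i,j}}|\cdot\nu^{q(\ell-i)}\cdot\kappa\nu^{qi-1}\le\eta|W|\nu^{q\ell}=\eta|Z_\ell| .
\]
The only neighbor of $X$ at level $0$ is the common server, and $1\le\eta|Z_\ell|$ by~\eqref{eq:size}. By~\eqref{eq:D}, $(D^3+1)\eta\le D^5e^{-\gamma}\le\frac12e^{-3\gamma/4}$. Thus $|N(X)|\le\frac12e^{-3\gamma/4}|Z_\ell|$ and $|X|\ge\frac12e^{-\gamma/4}|Z_\ell|$, which gives $|X|/|N(X)|\ge e^{\gamma/2}$.
\end{proof}

\section{Load Balancing on a Blackboard}

\begin{theorem}\label{thm:board}
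The following hold for randomized protocols in the blackboard model, where only the clients know their edges.
\begin{enumerate}
\item[(a)] There is a constant $c_0>0$ such that for all large $n$ and all $1\le r\le c_0(\log n)^{1/3}/(\log\log n)^{4/3}$, no $r$-round protocol with messages of at most $n^{c_0/\log(2r)}$ bits solves $\Gap_\alpha$ for $\alpha=n^{c_0/(r^2\log^3(2r))}$.
\item[(b)] For every fixed $\delta\in(0,1)$ and all large $n$, no protocol with at most $(\log n)^{\delta/20}$ rounds and messages of at most $n^{1-\delta}$ bits solves $\Gap_\alpha$ for $\alpha=2^{(\log n)^{1/3}}$.
\end{enumerate}
\end{theorem}

Throughout the range of part (a), both the message length and $\alpha$ exceed every fixed power of $\log n$. This gives Result~\ref{res:board}. We derive the theorem from the following lemma at the end of the section.

\begin{lemma}\label{lem:board}
Let $(n,H,L)$ be admissible, and let $r,q$ be positive integers with $q\ge5\Lambda$ and $qrh\le L\le\gamma$. No $r$-round protocol with messages of $B=(H/8)^D$ bits solves $\Gap_\alpha$ for $\alpha=e^{\gamma/2}$.
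\end{lemma}

\subparagraph{The hard distribution.} We use $(r,q,1)$-cascades. The input of client $c$ is a string $x_c$ with one bit for its private edge and one bit for each of its doors, where $1$ means present or open. The string determines the client's neighbors, so a protocol can be run on these strings.

Given the keys, we define $r+1$ parities of such a string $x$. The parity $\pi_0(x)$ is the bit of the private edge. For $i\in[r]$, the parity $\pi_i(x)$ is the sum modulo $2$ of the bits of the $q$ key doors at level $i$. These parities involve disjoint sets of bits, and $\pi_i$ depends on the keys only through $a_i$.

Fix an answer bit $\omega$. For $0\le i<r$, let $\tau_i(c)$ be $0$ if $c$ fits $a_{i+1}$ and $1$ otherwise. Let $\tau_r(c)=\omega$. For $-1\le i\le r$, define a distribution $\cD_i$ as follows.
\begin{quote}
Choose the keys independently and uniformly from $\cA^q$. Then choose the strings $x_c$ independently, each uniformly subject to $\pi_k(x_c)=\tau_k(c)$ for all $0\le k\le i$.
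\end{quote}
The hard distribution is $\cD_r$. The other distributions do not depend on $\omega$.

\begin{claim}\label{clm:values}
Under $\cD_r$ with $\omega=1$, we always have $\OPT=1$. Under $\cD_r$ with $\omega=0$, we have $\OPT\ge e^{\gamma/2}$ with probability at least $0.99$.
\end{claim}

\begin{proof}
The constraint on $\pi_0$ makes the graph a cascade. If $\omega=1$, every client of $Z_i\setminus Z_{i+1}$ has an odd number of open key doors at level $i$. The first part of Lemma~\ref{lem:cascade} applies.

If $\omega=0$, all parities of a client in $Z_r$ are even. All its key doors are then closed with probability $2^{-(q-1)r}$, independently of the other clients. The expected number $M$ of such clients is at least $2^{1-qr}|Z_r|\ge8^D$. By Chebyshev's inequality, there are at least $M/2$ of them with probability at least $1-4/M\ge0.99$. Since $qr\le L/4\le\gamma/4$, we have $M/2\ge e^{-\gamma/4}|Z_r|$. The second part of Lemma~\ref{lem:cascade} applies.
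\end{proof}

\subparagraph{One level per round.} Fix a deterministic protocol. Consider the joint distribution of all the keys and the first $i$ rounds of the board. For $0\le i\le r$, let $\varepsilon_i$ be the total variation distance between its versions under $\cD_i$ and under $\cD_{i-1}$. Note that $\varepsilon_0=0$.

The next claim says that the constraint at level $i$ goes unnoticed for $i$ rounds. The reason is that the first $i-1$ rounds reveal almost nothing about $a_i$, so a client does not know which parity to report.

\begin{claim}\label{clm:hybrid}
For every $i\in[r]$, we have $\varepsilon_i\le\varepsilon_{i-1}+2^{1-D}$.
\end{claim}

\begin{proof}
Write $\mathbf a$ for the sequence of keys. For a nonempty set $F$ of strings, write $\bias(F,a_i)=|\E_{x\in F}(-1)^{\pi_i(x)}|$.

Fix $\mathbf a$ and an $i$-round board $\Pi$ that have positive probability under $\cD_{i-1}$. The \emph{cell} $F_c$ of client $c$ is the set of strings $x$ satisfying two conditions:
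\begin{itemize}
\item in each round, on input $x$ and the preceding rounds of $\Pi$, client $c$ writes its message in $\Pi$;
\item $\pi_k(x)=\tau_k(c)$ for all $0\le k<i$.
\end{itemize}
Let $U(F)$ denote the fraction of all strings that lie in $F$. Given $\mathbf a$, the probability of $\Pi$ under $\cD_{i-1}$ is $\prod_c2^iU(F_c)$. Under $\cD_i$ it is
\[
\prod_c2^{i+1}U\big(\{x\in F_c:\pi_i(x)=\tau_i(c)\}\big)\ \ge\ \prod_c2^iU(F_c)\big(1-\bias(F_c,a_i)\big).
\]
The ratio of the second probability to the first is therefore at least $1-\sum_c\bias(F_c,a_i)$. Hence
\begin{equation}\label{eq:tv}
\varepsilon_i\le\E_{\cD_{i-1}}\min\Big\{1,\sum_c\bias(F_c,a_i)\Big\}.
\end{equation}
Let $\Delta=(H/4)^D=2^DB$. Call a set $F$ \emph{large} if $U(F)\ge2^{-\Delta}$, and \emph{small} otherwise.

We first show that small cells are rare. Fix the keys and the strings of all clients except $c$. The board is then determined by the $iB$ bits that $c$ writes, so at most $2^{iB}$ cells can arise for $c$. The string $x_c$ lies in the cell that arises, and it lies in any given cell $F$ with probability $2^iU(F)$. Now $r(B+1)\le\Delta/2$, $\Delta\ge4^D$, and $n\le2^{2\Lambda D}$. So under $\cD_{i-1}$, the probability that some client has a small cell is at most
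\begin{equation}\label{eq:small}
n\cdot2^{i(B+1)-\Delta}\le2^{-D}.
\end{equation}

Next, a fixed large set $F$ has little bias for a uniformly random key. The $d^q$ keys select distinct sets of $q$ bits. By~\eqref{eq:level} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:extract}
\E_{a_i}\bias(F,a_i)\le2(\Delta/d)^{q/2}\le2^{1-qD/2}.
\end{equation}

It remains to handle the dependence of the cells on $a_i$. Let $\Pi'$ be the first $i-1$ rounds of the board. For $\sigma\in\{0,1\}$, let $F^\sigma_c$ be the set of strings $x$ that are consistent with the messages of $c$ in $\Pi'$ and satisfy
\[
\pi_k(x)=\tau_k(c)\ \text{ for } 0\le k\le i-2,\qquad \pi_{i-1}(x)=\sigma .
\]
Partition $F_c^\sigma$ according to the message that $c$ would write in round $i$ after seeing $\Pi'$. Both sets and both partitions are determined by $\Pi'$ and $a_1,\dots,a_{i-1}$. Define
\[
\Psi(\mathbf a,\Pi')=\sum_c\ \sum_{\sigma\in\{0,1\}}\ \sum_{\text{large parts $F$ of $F_c^\sigma$}}\frac{|F|}{|F_c^\sigma|}\,\bias(F,a_i).
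\]
Under $\cD_{i-1}$, conditioned on $(\mathbf a,\Pi')$, the string $x_c$ is uniform in $F_c^\sigma$ for $\sigma=\tau_{i-1}(c)$. Its cell is the part that contains it. The conditional expectation of the total bias of the large cells is thus at most $\Psi(\mathbf a,\Pi')$. By \eqref{eq:tv}, \eqref{eq:small}, and the concavity of $\min\{1,\cdot\}$,
\[
\varepsilon_i\le2^{-D}+\E_{\cD_{i-1}}\min\{1,\Psi\}\le2^{-D}+\varepsilon_{i-1}+\E_{\cD_{i-2}}\Psi .
\]
The second inequality holds because $\min\{1,\Psi\}$ is a function of $(\mathbf a,\Pi')$ with values in $[0,1]$.

The constraints of $\cD_{i-2}$ involve only $a_1,\dots,a_{i-1}$. Under this distribution, $a_i$ is therefore uniform and independent of $(a_1,\dots,a_{i-1},\Pi')$. Applying~\eqref{eq:extract} to every large part gives
\[
\E_{\cD_{i-2}}\Psi\le2n\cdot2^{1-qD/2}\le4\cdot2^{2\Lambda D-5\Lambda D/2}\le2^{-D},
\]
where we used $q\ge5\Lambda$ and $\Lambda\ge10$.
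\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:board}]
Fix the random bits of a protocol. By Claim~\ref{clm:hybrid}, for either value of $\omega$, the board under $\cD_r$ is within distance $r2^{1-D}\le0.01$ of the board under $\cD_{r-1}$. The latter does not depend on $\omega$. After averaging over the random bits, the probabilities of answering ``$\OPT=1$'' for the two values of $\omega$ differ by at most $0.02$. By Claim~\ref{clm:values}, a correct protocol gives this answer with probability at least $2/3$ when $\omega=1$, and at most $1/3+0.01$ when $\omega=0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:board}]
Given $r$ and $H=2^h\ge16$, set $\lambda=\lceil\log(rH)\rceil$, $q=40\lambda$, and $L=qrh$. Since $2\log x\le x$ for $x\ge4$,
\[
\Lambda=2+h+2\log(40\lambda rh)\le13+3\lambda\le7\lambda .
\]
So $q\ge5\Lambda$. To apply Lemma~\ref{lem:board}, it remains to check admissibility and $L\le\gamma$.

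For (a), take $H=16$. Then $\lambda=O(\log(2r))$, and $\lambda\le\log\log n$ for large $n$. We have $L=O(r\lambda)$ and $\Lambda L^2H^4=O(r^2\lambda^3)$, so the triple is admissible for large $n$. By~\eqref{eq:D}, $\gamma=\Omega(\log n/(r^2\lambda^3))$. Thus $\gamma/L=\Omega(\log n/(r^3\lambda^4))=\Omega(c_0^{-3})$, which is at least $1$ for small $c_0$. Finally, $B=2^D\ge n^{1/(14\lambda)}$ and $e^{\gamma/2}=n^{\Omega(1/(r^2\lambda^3))}$. These are at least the stated values when $c_0$ is small enough.

For (b), take $r=\lfloor(\log n)^{\delta/20}\rfloor$ and $H$ as in Observation~\ref{obs:dense}. Then $L=O(r(\log\log n)^2)$, and the observation gives all the required bounds.
\end{proof}

\section{Deterministic Load Balancing in Streams}

\begin{theorem}\label{thm:stream}
The following hold for deterministic algorithms on adversarially ordered edge streams.
\begin{enumerate}
\item[(a)] There is a constant $c_0>0$ such that for all large $n$ and all $1\le p\le c_0\sqrt{\log n}/\log\log n$, no $p$-pass algorithm with at most $n^{1+c_0/\log(2p)}$ bits of memory solves $\Gap_\alpha$ for $\alpha=n^{c_0/(p^2\log(2p))}$.
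\item[(b)] For every fixed $\delta\in(0,1)$ and all large $n$, no algorithm with at most $(\log n)^{\delta/20}$ passes and at most $n^{2-\delta}$ bits of memory solves $\Gap_\alpha$ for $\alpha=2^{(\log n)^{1/3}}$.
\end{enumerate}
\end{theorem}

For any fixed $k$, taking $p$ to be a small enough constant multiple of $\sqrt{\log n}/\log\log n$ in part (a) makes $\alpha>\log^kn$. This gives Result~\ref{res:stream}. As before, we first prove a statement for fixed parameters.

\begin{lemma}\label{lem:stream}
Let $p\ge1$, and let $(n,H,L)$ be admissible with $L=ph$. No deterministic $p$-pass algorithm with $s=n(H/8)^D$ bits of memory solves $\Gap_\alpha$ for $\alpha=e^{\gamma/2}$.
\end{lemma}

Fix such an algorithm. We use $(p,1,m)$-cascades with $m=D^2$, so a key is a single element of $\cA$. The stream presents the levels in the order $p,p-1,\dots,0$. Within a level it presents one bank after another, and within a bank the edges follow a fixed order.

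The plan is to open each door with a small probability. The $m$ banks of a level then give every client an open key door. If we make the banks nearly identical on the key doors of some set of clients, most of those clients are left without one. We will make such changes without affecting the states that the algorithm has already gone through.

\subparagraph{Tables and histories.} The \emph{table} of a bank is the array $x\in\{0,1\}^{\cA\times C}$ that marks its open doors. Its \emph{row} $x[b]\in\{0,1\}^C$ records door $b$ of every client. Let $\rho=1/(6p)$. For any index set, $\mu$ denotes the distribution of independent bits that are each $1$ with probability $\rho$.

A \emph{history} is a list of between $1$ and $p$ pairs of memory states. A table of a given bank is \emph{consistent} with the history if, for each pair, reading the bank's edges takes the algorithm from the first state to the second. The first $i$ passes of a run give each bank a history of length $i$, with which its table is consistent.

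For $i<p$ and $a\in\cA$, let $P_i(a)$ be the set of clients whose label at level $i+1$ agrees with $a$. Put $\cP_i=\{P_i(a):a\in\cA\}$ and $\cP_p=\{C\}$. Fix a bank at level $i$ and a history, and let $\cX$ be the set of consistent tables. For $b\in\cA$, $P\in\cP_i$, and $\xi\in\{0,1\}^C$, define
\[
F(b,P,\xi)=\big\{\,x'[b]|_P\ :\ x'\in\cX\text{ and $x'[b]$ equals $\xi$ outside $P$}\,\big\}\subseteq\{0,1\}^P .
\]
Let $\theta=2^{-3D/4}n_C$. Row $b$ of a table $x\in\cX$ is \emph{flexible} for the history if $\mu(F(b,P,x[b]))\ge2^{-\theta}$ for every $P\in\cP_i$. By~\eqref{eq:size}, we have $\theta\ge n_C^{3/4}\ge\max\{8^D,4\log d\}$.

\begin{claim}\label{clm:tables}
One can choose a table for every bank so that the following hold.
\begin{enumerate}
\item For every level $i\in[p]$, client $c$, and $b\in\cA$, door $b$ of $c$ is open in some bank of level $i$.
\item For every bank and every history with which its table is consistent, fewer than $d/(2m)$ rows fail to be flexible.
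\end{enumerate}
\end{claim}

\begin{proof}
Draw all tables independently from $\mu$. The first property fails with probability at most
\[
p\,n_C\,d\,e^{-\rho m}\le2^{6\Lambda D}e^{-D^2/(6p)}<1/4 .
\]

For the second property, fix a bank at level $i$ and a history. This fixes $\cX$. Call $\xi\in\{0,1\}^C$ \emph{bad for $b$} if some $P\in\cP_i$ satisfies both $\xi|_P\in F(b,P,\xi)$ and $\mu(F(b,P,\xi))<2^{-\theta}$. The set $F(b,P,\xi)$ depends on $\xi$ only through its entries outside $P$. A random $\xi$ is therefore bad for $b$ with probability at most $d\,2^{-\theta}$.

If $x\in\cX$ and row $b$ of $x$ is not flexible, then $x[b]$ is bad for $b$. The rows of a random table are independent. The probability that at least $k=\lceil d/(2m)\rceil$ of them are bad is thus at most
\[
\binom dk\big(d\,2^{-\theta}\big)^k\le\big(d^22^{-\theta}\big)^k\le2^{-\theta d/(4m)} .
\]
By~\eqref{eq:size}, $s\le2D^5n_C\,d\,4^{-D}\le2^{-D}n_C\,d$. Hence $\theta d/(4m)\ge s\,2^{D/4}/(4D^2)\ge4sp$. There are at most $2^{3sp}$ histories and $D^3$ banks. So the second property fails with probability at most $D^32^{-sp}<1/4$.
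\end{proof}

Fix such tables and call them \emph{original}. Suppose each of the $m$ banks of a level is given a history with which its original table is consistent. By the second property, some row is then flexible in all $m$ banks. The next claim uses such a row to \emph{rewrite} the level.

\begin{claim}\label{clm:rewrite}
Let $i\in[p]$, $a\in\cA$, and $P\in\cP_i$. For each bank of level $i$, fix a history for which row $a$ of its original table is flexible. There are new tables for these banks, consistent with the same histories, such that:
\begin{enumerate}
\item row $a$ of each table is unchanged outside $P$; and
\item for every choice of keys with $Z_p\subseteq P$, at most $|Z_p|/(2p)$ clients of $Z_p$ have door $a$ open in some bank of level $i$.
\end{enumerate}
\end{claim}

\begin{proof}
Draw one vector $Q\in\{0,1\}^C$ from $\mu$. We will make row $a$ of every bank close to $Q$ on $P$.

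Consider a bank with original table $x$. Let $f$ be the Hamming distance from $Q|_P$ to the bank's set $F(a,P,x[a])$. Flexibility and Lemma~\ref{lem:mcd} give
\[
2^{-\theta}\le\Pr[f=0]\le\exp\big(-2(\E f)^2/n_C\big),
\]
so $\E f\le\sqrt{n_C\theta}$. By Lemma~\ref{lem:mcd} again, $f\le2\sqrt{n_C\theta}$ except with probability $e^{-2\theta}$.

There are $d^p\le2^{D^3}$ choices of keys. For each choice, $Q$ has at most $2\rho|Z_p|$ ones in $Z_p$, except with probability $\exp(-2\rho^2|Z_p|)$. As $\theta\ge8^D$ and $|Z_p|\ge16^D$, the failure probabilities over all banks and all choices of keys sum to less than $1$. Fix a vector $Q$ for which none of these failures occurs.

By the definition of $F(a,P,x[a])$, each bank has a consistent table whose row $a$ is unchanged outside $P$ and differs from $Q$ in at most $2\sqrt{n_C\theta}$ entries of $P$. These are the new tables. If $Z_p\subseteq P$, the number of clients of $Z_p$ with door $a$ open in one of them is at most
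\[
2\rho|Z_p|+2m\sqrt{n_C\theta}=2\rho|Z_p|+2D^22^{-3D/8}n_C\le\big(2\rho+2D^22^{-D/8}\big)|Z_p|\le\frac{|Z_p|}{2p},
\]
where the first inequality uses~\eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stream}]
For $i=1,\dots,p$, we construct a key $a_i$ and a stream $G_i$ with two properties.
\begin{itemize}
\item In $G_i$, level $0$ is determined by $a_1$. Each level $k$ with $1\le k<i$ has been rewritten with $a=a_k$ and $P=P_k(a_{k+1})$. Levels $i,\dots,p$ are original.
\item In every bank of level $i$, row $a_i$ is flexible for the bank's history in the first $i$ passes on $G_i$.
\end{itemize}

To start, run the first pass on the original levels $p,\dots,1$. Choose $a_1$ to be flexible for the resulting histories of all banks at level $1$. Append the corresponding level $0$ to obtain $G_1$.

Now suppose that $G_i$ is given and $i<p$. Run the algorithm on $G_i$ for $i+1$ passes. Choose $a_{i+1}$ to be flexible for the resulting histories of all banks at level $i+1$. Then rewrite level $i$ by Claim~\ref{clm:rewrite}, with $a=a_i$, $P=P_i(a_{i+1})$, and the histories from the first $i$ passes. Call the new stream $G_{i+1}$.

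The new tables are consistent with those histories. So during the first $i$ passes, the runs on $G_i$ and $G_{i+1}$ are in the same state at the start and end of every bank, and at the end of every pass. In pass $i+1$ the runs agree until level $i$ begins, and level $i+1$ has been read by then. The banks of level $i+1$ therefore have the same histories of length $i+1$ in both runs. Thus $a_{i+1}$ is flexible as required.

Finally, obtain $G'$ from $G_p$ by rewriting level $p$ with $a=a_p$, $P=C$, and the histories from all $p$ passes. The algorithm ends in the same state on $G_p$ and on $G'$. Both graphs are cascades with keys $a_1,\dots,a_p$, and we now compare their optimal loads.

In $G_p$, a client of $Z_i\setminus Z_{i+1}$ still has its original key doors at level $i$. For $i<p$ this is because it lies outside $P_i(a_{i+1})$, and for $i=p$ it is because the level is original. One of these doors is open by Claim~\ref{clm:tables}. Lemma~\ref{lem:cascade} gives $\OPT(G_p)=1$.

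In $G'$, every level was rewritten on a set that contains $Z_p$. By Claim~\ref{clm:rewrite}, at most half of the clients of $Z_p$ have an open key door at any level. Lemma~\ref{lem:cascade} gives $\OPT(G')\ge e^{\gamma/2}$. The algorithm is therefore wrong on one of the two graphs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stream}]
For (a), take $H=16$ and $L=4p$. Then $\Lambda=\Theta(\log(2p))$ and
\[
\Lambda L^2H^4=O\big(p^2\log(2p)\big)=O\big(c_0^2\log n/\log\log n\big).
\]
So the triple is admissible when $c_0$ is small. By~\eqref{eq:D}, the memory in Lemma~\ref{lem:stream} is $n2^D\ge n^{1+1/(2\Lambda)}$, and $e^{\gamma/2}=n^{\Omega(1/(p^2\log(2p)))}$. These are at least the stated values when $c_0$ is small enough.

For (b), take $p=\lfloor(\log n)^{\delta/20}\rfloor$, $H$ as in Observation~\ref{obs:dense}, and $L=ph$. The observation gives admissibility, $n(H/8)^D\ge n^{2-\delta}$, and $e^{\gamma/2}\ge2^{(\log n)^{1/3}}$. Lemma~\ref{lem:stream} completes the proof.
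\end{proof}

\end{document}
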